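\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[english]{babel}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\lL}{\mathsf{L}}
\newcommand{\lR}{\mathsf{R}}

\title{On Finite Henkin Models for Higher-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

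\begin{document}
\maketitle

\begin{abstract}
Church's type theory with primitive equality, and without description or choice, is studied over finitely many individuals. Satisfiability of sentences of order at most $k$ in Henkin models with exactly $n$ individuals is shown to be decidable if and only if $n=1$, $k\le 1$ or $n=k=2$, where base types have order $0$. In every other case, some satisfiable sentence has only models with $n$ individuals, and none of them is computable. Moreover, the finite Henkin spectra of sentences are exactly the co-recursively enumerable sets of positive integers.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Preliminaries}

Model existence theorems supply the countermodels on which completeness proofs for Church's type theory~\cite{church}, or higher-order logic (HOL), depend. For the formulation with equality as the only logical constant, Steen and Benzm\"uller~\cite{sb} derive such a theorem from the work of Brown~\cite{brown}. The theorem does not say whether the model can be computed. For automated reasoning the first case of interest is that of finitely many individuals, where every type denotes a finite set.

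If a description operator is present, this case is trivial: every finite model is standard~\cite[Theorem~5404]{andrews02}, so sentences can be evaluated by exhaustive search. The logic of~\cite{sb} has no such operator, and description can fail in its models~\cite{andrews72}. Steen~\cite[Lemma~4.2]{steen26} shows that its models with \emph{one} individual are still standard. In this paper we determine what happens for every finite number of individuals. All results concern HOL without description or choice.

Let $\Sat(n,k)$ be the set of sentences of order at most $k$ that have a Henkin model with exactly $n$ individuals. If $n=1$, $k\le1$ or $n=k=2$, then $\Sat(n,k)$ is decidable, and each of its members has a computable model with $n$ individuals (Theorem~\ref{thm:dec}). In all other cases $\Sat(n,k)$ is $\Pi^0_1$-complete and contains a sentence all of whose models have $n$ individuals and an undecidable theory (Theorem~\ref{thm:undec}). Essential incompleteness therefore needs no axiom of infinity: it occurs for a single sentence which implies that there are exactly two individuals. Finally, an isomorphism-closed class of finite relational structures consists of the reducts of the finite Henkin models of a sentence if and only if it is co-recursively enumerable (Theorem~\ref{thm:capture}). This solves the spectrum problem for Henkin semantics. It also shows that no model finder can recognise exactly the sentences that have a finite Henkin model.

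The closest earlier results concern the typed $\lambda$-calculus. Loader~\cite{loader-def} proved that definability by closed pure terms is undecidable in full finite type hierarchies, and Joly~\cite{joly} proved this over two base elements. Loader~\cite{loader-pcf} also showed that the fully abstract model of finitary PCF, a particular type structure over three elements, is not effectively presentable. These results make undecidability for \emph{some} $n$ and $k$ plausible. To our knowledge, the exact boundary, the sentences without any computable model, and the characterisation of spectra are new.

We borrow several ideas. Storing a word in the rows of a table, with markers for adjacent positions, comes from Loader~\cite{loader-def} and Urzyczyn~\cite{urzyczyn}; see also~\cite{dudenhefner}. Our models are built from Kripke logical relations as in~\cite{jt,or}. The use of a third individual to keep outputs from serving as inputs goes back to Janov and Mu\v{c}nik~\cite{jm}. The main difficulty is that a Henkin model is closed under all terms with arbitrary elements as parameters. Arguments of an encoding can thus be fixed, identified or mixed at will, and we need a code that is rigid under all these operations.

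\paragraph{Paper structure.}
The rest of this section fixes notation. The model construction is given in \S\ref{sec:kripke} and applied to the decidable cases in \S\ref{sec:dec}. In \S\ref{sec:code} we construct the rigid code, and in \S\ref{sec:machines} we use it to associate a class of Boolean functions with a Turing machine. The undecidable cases follow in \S\ref{sec:undec}, and spectra are treated in \S\ref{sec:spectra}.

\paragraph{Syntax of HOL.}
Types are generated from $o$ and $\iota$ by $\to$, and $\sigma^m\to\tau$ abbreviates $\sigma\to\dots\to\sigma\to\tau$ with $m$ copies of $\sigma$. A type is \emph{relational} if it ends in $o$. We put $\ord(o)=\ord(\iota)=0$ and $\ord(\sigma\to\tau)=\max(\ord(\sigma)+1,\ord(\tau))$. Terms are simply typed $\lambda$-terms over the equality constants of all types and over further constants, called \emph{parameters}. Connectives and quantifiers are defined from equality as in~\cite{sb}. When measuring order we treat connectives, quantifiers and equations as formula constructors: a sentence written with them has \emph{order at most $k$} if all its subterms and bound variables have types of order at most $k$.

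\paragraph{Semantics of HOL.}
A \emph{frame} consists of nonempty sets $\D_\sigma$ such that $\D_o=\{T,F\}$ and $\D_{\sigma\to\tau}$ is a set of functions from $\D_\sigma$ to $\D_\tau$. We identify curried and uncurried functions. A \emph{Henkin model} is a frame with an interpretation of the constants such that equality denotes identity at every type and every term has a value under every assignment. Hence a function that is given by a term, with elements of the model as values of the free variables, belongs to the model. We refer to this as \emph{definability}. A model is \emph{standard} if all its function domains are full.

The \emph{size} of a model is $|\D_\iota|$, and the model is \emph{finite} if its size is. For size $n$ we take $\D_\iota=A:=\{0,\dots,n-1\}$. A finite model is \emph{computable} if the finite set $\D_\sigma$ can be computed from $\sigma$. Truth of sentences over finitely many fixed parameters is then decidable. In any model, the truth value of a sentence of order at most $k$ depends only on the values of its parameters and on finitely many domains of order at most $k$.

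We write r.e.\ for recursively enumerable and use two known facts.
\begin{enumerate}[(F1)]
\item The set of sentences without a Henkin model is r.e., and a set of sentences has a Henkin model if all its finite subsets do~\cite{henkin,bs}.
\item A \emph{clone} is a set of operations that contains the projections and is closed under composition. Exactly seven clones on $\{0,1\}$ contain both constants. They are generated by the constants together with one of the sets $\emptyset$, $\{\neg\}$, $\{\wedge\}$, $\{\vee\}$, $\{+\}$, $\{\wedge,\vee\}$, $\{\wedge,\neg\}$, where $+$ is addition modulo~$2$~\cite{post}.
\end{enumerate}

\begin{lemma}[Basic properties]\label{lem:basic}
Let $\M$ be a finite Henkin model.
\begin{enumerate}[(a)]
\item Every function $\D_{\sigma_1}\times\dots\times\D_{\sigma_r}\to\D_o$ belongs to $\M$.
\item If $\M$ has size $1$, then it is standard.
\item If $\M$ has size $2$ and is not standard, then no element of a type ending in $\iota$ depends on an argument of relational type.
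\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item A finite relation is definable by a disjunction of conjunctions of equations.
\item There is only one function from a given set into $\D_\iota$, so the claim follows from (a).
\item Otherwise, fixing the other arguments gives a relational type $\rho$ and $g\in\D_{\rho\to\iota}$ with $g(d)\ne g(d')$ for some $d,d'$. By (a), the function $T\mapsto d$, $F\mapsto d'$ belongs to $\M$. Hence so does a bijection $\D_o\to\D_\iota$. Every function into $\D_\iota$ is the composition of this bijection with a function as in (a), so $\M$ is standard.\qedhere
\end{enumerate}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Henkin models from Kripke systems}\label{sec:kripke}

\begin{definition}[Kripke system]
A \emph{Kripke system} over $A$ consists of
\begin{itemize}
\item a nonempty family of nonempty sets, called \emph{worlds};
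\item a family of maps between worlds, called \emph{arrows}, that contains the identities and is closed under composition;
\item for each world $W$ a set $P_\iota(W)$ of maps $W\to A$ that contains the constant maps, such that $q\circ h\in P_\iota(W')$ for all $q\in P_\iota(W)$ and all arrows $h\colon W'\to W$.
\end{itemize}
The system is \emph{finite} if it has finitely many worlds and each of them is finite.
\end{definition}

A Kripke system determines domains $\D_\sigma$ and sets $P_\sigma(W)$ of \emph{admissible} maps $W\to\D_\sigma$. Let $\D_\iota:=A$, and let all maps $W\to\D_o$ be admissible. The domain $\D_{\sigma\to\tau}$ consists of all $f\colon\D_\sigma\to\D_\tau$ such that $f\circ q$ is admissible whenever $q$ is. A map $g\colon W\to\D_{\sigma\to\tau}$ is admissible if $w\mapsto g(h(w))(q(w))$ is admissible for every arrow $h\colon W'\to W$ and every $q\in P_\sigma(W')$.

\begin{lemma}[Properties of the construction]\label{lem:kripke}
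Fix a Kripke system, and let $\tau=\sigma_1\to\dots\to\sigma_r\to\iota$.
\begin{enumerate}[(a)]
\item At every type, constant maps are admissible, and admissible maps are closed under precomposition with arrows.
\item With any interpretation of the parameters, the frame $(\D_\sigma)_\sigma$ is a Henkin model.
\item A map $g\colon W\to\D_\tau$ is admissible iff $w\mapsto g(h(w))(q_1(w),\dots,q_r(w))$ is admissible for all arrows $h\colon W'\to W$ and all $q_j\in P_{\sigma_j}(W')$.
\item A function $f\colon\D_{\sigma_1}\times\dots\times\D_{\sigma_r}\to A$ belongs to $\D_\tau$ iff $f(q_1,\dots,q_r)$ is admissible whenever $q_1,\dots,q_r$ are admissible over a common world.
\item For finite systems, $\D_\sigma$ can be computed from the system and $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item At base types this holds by definition. At function types, use the definition of $\D_{\sigma\to\tau}$ for the first claim and composition of arrows for the second.
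\item By (a), constant functions belong to the frame, so the domains are nonempty. By induction, relational types have full domains and all maps into them are admissible. In particular the identity relations are present. We show by induction on terms that each term has a value under every assignment, and that its pointwise value is admissible if the variables are assigned admissible maps over one world. For variables this is trivial, for constants use (a), and for applications use the identity arrow. Consider $\lambda X.\,t$. The hypothesis for $t$, with constant maps for the variables other than $X$, shows that the function described by $\lambda X.\,t$ is in the frame. The hypothesis for $t$, with the maps for these variables precomposed with an arrow, shows admissibility.
\item Unfold the definition $r$ times. For one direction take all arrows but the first to be identities. For the other, compose the arrows and use (a).
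\item Necessity follows from (a) and (c). For sufficiency we show, for $j=r,\dots,0$, that applying $f$ to admissible maps $q_1,\dots,q_j$ gives an admissible map into $\D_{\sigma_{j+1}\to\dots\to\sigma_r\to\iota}$. The case $j=r$ is the hypothesis. The claim for $j+1$ with constant $q_1,\dots,q_j$ shows that the values lie in the required domain. The claim for $j+1$ with $q_1\circ h,\dots,q_j\circ h$ shows admissibility. The case $j=0$ gives $f\in\D_\tau$.
\item All quantifiers in the construction range over finite sets.\qedhere
\end{enumerate}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The decidable cases}\label{sec:dec}

The substantial case is $n=k=2$. For the next two lemmas let $\M$ be a Henkin model of size $2$, and let $r\ge1$. The sets $C_m:=\D_{\iota^m\to\iota}$ form a clone $C$ that contains the constants. Put
\[
\alpha:=\iota^r\to\iota,\qquad I:=(C_r)^r,\qquad R_m:=\D_{\alpha^r\to\iota^m\to\iota},\qquad N:=\max(|I|,4).
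\]
The members of $R_m$ are maps $I\times A^m\to A$. An \emph{instance} of a map $f\colon I\times A^m\to A$ is a map $(i,y)\mapsto f(i,c_1(y),\dots,c_m(y))$ with $c_1,\dots,c_m\in C_N$.

\begin{lemma}[Locality]\label{lem:local}
Let $m\ge1$.
\begin{enumerate}[(a)]
\item If $g\colon A^m\to A$ satisfies $g(c_1,\dots,c_m)\in C_N$ for all $c_1,\dots,c_m\in C_N$, then $g\in C$.
\item If all instances of $f\colon I\times A^m\to A$ belong to $R_N$, then $f\in R_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item The operations with this property form a clone that includes $C$ and has the same binary members as $C$. By (F2) the two clones coincide.
\item By (a), $f(i,\cdot)\in C$ for every $i\in I$. Call a map $I\times A^m\to A$ a \emph{minor} if it arises from $f$ by substituting variables and constants for the $m$ individual variables so that at most $N$ distinct variables remain. By the hypothesis and definability, $R_m$ contains all minors. It is also closed under pointwise application of members of $C$. We go through the clones of (F2).

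If every member of $C$ depends on at most one variable, then $f$ depends on at most $|I|$ individual variables and is itself a minor.

If $C$ is generated by $\wedge$ and the constants, let $f_j$ be the minor in which all variables except the $j$-th are replaced by $1$. Then $f=f_1\wedge\dots\wedge f_m$. The case of $\vee$ is dual.

If $C$ consists of the affine functions, define $f_j$ with $0$ in place of $1$, and let $f_0$ be the minor in which all variables are replaced by $0$. Then $f=f_0+\sum_{j=1}^m(f_j+f_0)$.

In the remaining two cases $C$ contains $\wedge$ and $\vee$, and we interpolate as in~\cite{bp}. Given points $a=(i,x)$ and $b=(i',x')$, replace the $j$-th variable by the first variable that takes the same pair of values $(x_j,x'_j)$. At most four variables remain, so this gives a minor $f_{a,b}$. It agrees with $f$ at $a$ and at $b$. Hence $f=\bigvee_a\bigwedge_b f_{a,b}$.\qedhere
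\end{enumerate}
\end{proof}

\begin{lemma}[Finite presentation]\label{lem:present}
Suppose that $\M$ is not standard. There is a finite Kripke system whose frame $\D'$ is not standard and satisfies $\D'_{\iota^m\to\iota}=C_m$ for all $m$ and $\D'_{\alpha^r\to\iota}=R_0$.
\end{lemma}
\begin{proof}
The system has two worlds and no arrows between them. The first is $W:=I\times A^N$, with $P_\iota(W):=R_N$. Its arrows are the maps $(i,y)\mapsto(i,c_1(y),\dots,c_N(y))$ with $c_j\in C_N$. The second world has two points, only the identity arrow, and only constant admissible maps into $A$. It forces all members of $\D'_{o\to\iota}$ to be constant, so $\D'$ is not standard. Its admissible maps into $\D'_\alpha$ are constant by Lemma~\ref{lem:kripke}(c), so it imposes no condition at the types in the statement.

By Lemma~\ref{lem:kripke}(d), an operation on $A$ belongs to $\D'$ iff $R_N$ is closed under it. This holds for the members of $C$. Conversely, if $R_N$ is closed under $g$, then so is $C_N$, which consists of the members of $R_N$ that do not depend on $i$. Hence $g\in C$ by Lemma~\ref{lem:local}(a).

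The $r$ maps $(i,y)\mapsto i_j$ are admissible, by Lemma~\ref{lem:kripke}(c) and definability in $\M$. So if $F\in\D'_{\alpha^r\to\iota}$, then $(i,y)\mapsto F(i)$ belongs to $R_N$, whence $F\in R_0$. Conversely, let $F\in R_0$ and $q_1,\dots,q_r\in P_\alpha(W)$. By Lemma~\ref{lem:kripke}(c), all instances of the map $(i,y,z)\mapsto q_j(i,y)(z)$ belong to $R_N$. By Lemma~\ref{lem:local}(b) this map belongs to $R_{N+r}$. Definability in $\M$ now gives $F(q_1,\dots,q_r)\in R_N$, so $F\in\D'_{\alpha^r\to\iota}$.
\end{proof}

\begin{theorem}[Effective Model Existence]\label{thm:dec}
Let $n\ge1$ and $k\ge0$, and suppose that $n=1$, $k\le1$ or $n=k=2$. Then every sentence in $\Sat(n,k)$ has a computable Henkin model of size $n$, given by a finite Kripke system, and $\Sat(n,k)$ is decidable.
\end{theorem}
\begin{proof}
Let $\M$ be a model of size $n$, and let $\mathcal T$ be a finite set of types of order at most $k$ that contains $\iota$ and is closed under subtypes. For the first claim it suffices to find a finite system whose frame $\D'$ agrees with that of $\M$ on $\mathcal T$. By Lemma~\ref{lem:basic}(a), agreement at a relational type follows from agreement at its argument types. If $\M$ is standard, a single one-point world will do. This covers $n=1$.

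Let $k\le1$. For each $\sigma\in\mathcal T$ ending in $\iota$, take the product of the argument domains of $\sigma$ as a world $W_\sigma$, and put $P_\iota(W_\sigma):=\D_\sigma$. The only arrows are the identities. Lemma~\ref{lem:kripke}(d) gives $\D_\sigma\subseteq\D'_\sigma$, by definability in $\M$ and Lemma~\ref{lem:basic}(a). Applying a member of $\D'_\sigma$ to the projections of $W_\sigma$ gives the other inclusion.

Let $n=k=2$, with $\M$ not standard. Let $r\ge1$ bound the number of arguments of the types in $\mathcal T$, and take $\D'$ from Lemma~\ref{lem:present}. We show $\D_\sigma=\D'_\sigma$ by induction on $\sigma\in\mathcal T$, and may assume that $\sigma$ ends in $\iota$. If $\ord(\sigma)\le1$, then by Lemma~\ref{lem:basic}(c) both domains consist of the members of $C$ of the appropriate arity, with dummy Boolean arguments added. Adding dummy arguments and fixing arguments to constants gives a map $d\mapsto\hat d$ from this domain to $C_r$ and a left inverse of it, both of which belong to both frames.

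Now let $\ord(\sigma)=2$, and let $j_1,\dots,j_s$ be the argument positions of $\sigma$ whose types are not relational. Fix $c\in C_r$. In either frame, the domain of $\sigma$ consists exactly of the functions
\[
(d_1,d_2,\dots)\mapsto F(\hat d_{j_1},\dots,\hat d_{j_s},c,\dots,c)\qquad(F\in R_0).
\]
Indeed, these functions are definable. Conversely, every element of the domain ignores its relational arguments, so a suitable $F$ is definable from it and the left inverses. This proves the first claim.

By enumerating finite systems and interpretations of the parameters we see that $\Sat(n,k)$ is r.e. Its complement is r.e.\ by (F1), because a sentence can state that there are exactly $n$ individuals.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A rigid code}\label{sec:code}

We encode the letters of a finite alphabet $B=\{1,\dots,|B|\}$ by bit vectors. Each letter has many codewords, and this redundancy prevents the assembly of a codeword from pieces of others. Put
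\[
\gamma_b:=10^{2^b}\quad(b\in B),\qquad p:=10\,\gamma_{|B|}^2+1,\qquad V:=\mathbb Z/p\mathbb Z .
\]
Each $\gamma_b$ is a unit of $V$. Let $G_b$ be the set of all edges $\{v,v+j\gamma_b\}$ with $v\in V$ and $1\le j\le4$, and let $G:=\bigcup_bG_b$.

\begin{lemma}[Properties of the graphs]\label{lem:graphs}
Let $h\colon V\to V$.
\begin{enumerate}[(a)]
\item The sets $G_b$ are pairwise disjoint, and every triangle of $G$ lies in one of them.
\item If $h$ maps every edge of some $G_b$ to an edge of $G$, then $h$ is a bijection of the form $h(v)=\kappa v+\mu$, where $\kappa\gamma_b=\pm\gamma_c$ for some $c\in B$.
\item If the hypothesis of (b) holds for two different letters, then $h$ maps each $G_c$ onto itself.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item A common edge or a triangle gives a sum of two or three terms $\pm j\gamma_b$ that vanishes modulo $p$, and hence in $\mathbb Z$. If the letters involved are not all equal, then the largest or the smallest of them occurs only once. In the first case its term exceeds the sum of the others in absolute value. In the second case, with $b$ the smallest letter, exactly one term is not divisible by $100\gamma_b$. Both are impossible.
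\item Let $H$ be the graph on $V$ with edges $\{v,v+j\}$, $1\le j\le4$. The map $v\mapsto h(\gamma_bv)$ sends any five consecutive vertices to a five-element clique of $G$. By (a) this clique lies in one $G_c$. Successive cliques share an edge, so $c$ is the same for all of them. Hence $h'(v):=\gamma_c^{-1}h(\gamma_bv)$ is an endomorphism of $H$.

A proper $5$-colouring of $H$ would have period $5$, which is impossible as $p\equiv1\pmod5$. On the other hand, residues modulo $5$ properly colour the vertices $1,\dots,p-1$. By symmetry, deleting any vertex makes $H$ $5$-colourable. So $h'$ is surjective, and is therefore an automorphism. The edge $\{v,v+j\}$ lies in exactly $7-j$ triangles of $H$. Thus $h'$ preserves the cycle formed by the edges with $j=1$, and $h'(v)=\pm v+\mu'$. The claim follows.
\item Let $\kappa\gamma_b=\pm\gamma_c$ and $\kappa\gamma_{b'}=\pm\gamma_{c'}$ with $b\ne b'$. Then $\gamma_c\gamma_{b'}=\pm\gamma_{c'}\gamma_b$ modulo $p$, and hence in $\mathbb Z$. So $2^c+2^{b'}=2^{c'}+2^b$, which forces $c=b$ and $\kappa=\pm1$.\qedhere
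\end{enumerate}
\end{proof}

A \emph{block} is a subset of $V$, identified with a vector of $p$ bits. The members of $G_b$ are the \emph{codewords with letter $b$}. Tuples of blocks are ordered by componentwise inclusion, and $\one$ denotes a vector of ones of any length, in particular a tuple $(V,\dots,V)$. A map between bit vectors is a \emph{join map} if each output bit is a constant or a disjunction of input bits. Join maps are monotone and closed under composition.

\begin{definition}[Table]
A \emph{table} with $m$ columns is a nonempty set $X$ of $m$-tuples of blocks, called \emph{rows}, such that for every $x\in X$ and $i\le m$ the \emph{fibre}
\[
\{x'_i\mid x'\in X\text{ and }x'_j=x_j\text{ for all }j<i\}
\]
is $\{V\}$, the set of all blocks, or a union of some of the sets $G_b$. A column is \emph{clean} if $V$ does not occur in it.
\end{definition}

The entries of a clean column form a union of sets $G_b$. Moreover, every bit of a table is $1$ in some row, because the edges of each $G_b$ cover $V$.

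\begin{lemma}[Rigidity]\label{lem:rigid}
Let $X$ be a table in which every clean column contains at least two letters. Let $\pi$ be a join map such that $\pi(x)$ is a codeword for every $x\in X$. Then $\pi$ is constant on $X\cup\{\one\}$, or there is a clean column $i$ such that $\pi(x)$ and $x_i$ have the same letter for every $x\in X$.
\end{lemma}
\begin{proof}
There are subsets $M_0$ and $M_i(v)$ of $V$ such that $\pi(x)=M_0\cup\bigcup_i\bigcup_{v\in x_i}M_i(v)$. If all $M_i(v)$ are empty, then $\pi$ is constant. Otherwise we use induction on the largest $i$ for which $Y:=\bigcup_{v\in V}M_i(v)$ is nonempty. Write
\[
\pi(x)=Z(x)\cup\bigcup_{v\in x_i}M_i(v),
\]
where the join map $Z$ involves only the columns before $i$. We claim that each row $x$ satisfies one of the following:
\begin{enumerate}[(i)]
\item $|Y|\le2$ and $\pi(x)=Z(x)\cup Y$;
\item $Z(x)=\emptyset$, and there is a bijection $h$ of $V$ with $M_i(v)=\{h(v)\}$ for all $v$.
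\end{enumerate}
If $x_i=V$, then (i) holds. Otherwise the fibre of $x$ at $i$ includes some $G_b$. Put $J(v):=Z(x)\cup M_i(v)$. Then $J(u)\cup J(v)\in G$ for every edge $\{u,v\}\in G_b$.

Suppose first that some $J(v)$ is a two-element set $e$. The four sets $J(v+j\gamma_b)$, $1\le j\le4$, are subsets of $e$, and any two of them have union $e$. Since $e$ has only three proper subsets, one of the four equals $e$. Repeating this argument around the cycle generated by $\gamma_b$ shows that $J(u)\subseteq e$ for all $u$. So $Z(x)\cup Y=e$. This set includes the two-element set $\pi(x)$, and (i) follows.

Otherwise every $J(v)$ has at most one element. Then the $J(v)$ are singletons, and they are different for adjacent vertices. So $Z(x)=\emptyset$, and (ii) follows from Lemma~\ref{lem:graphs}(b). This proves the claim.

Since (ii) implies $Y=V$, all rows satisfy the same alternative. If it is (i), then $\pi$ agrees on $X\cup\{\one\}$ with the join map $x\mapsto Z(x)\cup Y$, and the induction hypothesis applies. If it is (ii), then $\pi(x)$ is the image of $x_i$ under $h$ for every row $x$. Hence column $i$ is clean. It includes two of the sets $G_b$, so $h$ preserves letters by Lemma~\ref{lem:graphs}(c).
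\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From machines to classes of Boolean functions}\label{sec:machines}

\paragraph{Machines.}
Fix a nondeterministic Turing machine with a one-way infinite tape and blank $\Box$, all of whose instructions move the head. A \emph{head symbol} is a pair of a state and a tape symbol. A \emph{configuration} is a word $w=w_1\dots w_\ell$ in which $w_\ell$ is an end marker $\#$, exactly one symbol is a head symbol, and the others are tape symbols. It is \emph{accepting} if its state is. We put $w_0:=*$, where $*$ is a new symbol.

The instructions are written as finitely many \emph{rules} $ab\to cd$, of the forms $(q,t)\,t'\to t''\,(q',t')$ and $t'\,(q,t)\to(q',t')\,t''$ with tape symbols $t,t',t''$. We add the \emph{shrinking rule} $\Box\#\to\#*$. In every rule $a\ne b$, and neither $a$ nor $b$ is $*$. A \emph{step} $w\vdash w'$ either applies a rule to two adjacent symbols, deleting the final $*$ in the case of shrinking, or is a \emph{growth step}, which replaces $\#$ by $\Box\#$. An \emph{invariant} is a set of non-accepting configurations that is closed under steps. A configuration belongs to some invariant iff the machine cannot accept from it.

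\paragraph{Operations.}
Let $B$ consist of the \emph{tape letters}, which are $*$ and the symbols of configurations, and of three \emph{link letters} $\lL,\lR,\bullet$. A letter is \emph{accepting} if it is a tape letter and is not a head symbol with a non-accepting state. For $j\ge1$ define $e_j(j):=\lL$, $e_j(j+1):=\lR$, and $e_j(i):=\bullet$ for all other $i\ge0$. For a configuration $w$ of length $\ell$, the table $X_w$ consists of all tuples of codewords whose letters are
\[
\big(w_i,\;e_1(i),\dots,e_{\ell-1}(i)\big)\qquad\text{for some \emph{position} }i\in\{0,\dots,\ell\}.
\]
Thus the first column spells $w$, and each further column marks two adjacent cells. The rows at position $0$ are a reserve from which new cells are taken.

There is one \emph{operation} for each rule $ab\to cd$ and one for growth. Each is a partial map from tuples of letters to nonempty sets of tuples of letters:
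\[
\begin{array}{llll}
\text{rule:}&(a,\lL)\mapsto\{c\},&(b,\lR)\mapsto\{d\},&(t,\bullet)\mapsto\{t\}\ \text{ for all tape letters }t;\\[3pt]
\text{growth:}&*\mapsto\{(*,\bullet),(\#,\lR)\},&\#\mapsto\{(\Box,\lL)\},&t\mapsto\{(t,\bullet)\}\ \text{ for all other tape letters }t.
\end{array}
\]
A tuple $y$ of blocks is \emph{valid} for an operation $\theta$ if it consists of codewords and $\theta$ is defined on their letters. For every tuple $y$ of the input length of $\theta$ we define a set $\theta[y]$ of tuples of blocks of the output length:
\begin{itemize}
\item if $y$ is valid, $\theta[y]$ consists of all tuples of codewords whose letters are an output of $\theta$ on the letters of $y$;
\item if $y$ is strictly below a valid tuple, $\theta[y]$ consists of all tuples of blocks;
\item otherwise $\theta[y]:=\{\one\}$.
\end{itemize}
The first two cases are disjoint, since all codewords have two elements. Note that $\theta[\one]=\{\one\}$, and that for every $y$ each bit is $1$ in some member of $\theta[y]$.

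\medskip
Fix an invariant $U$. For a clean column $s$ of a table we write $s(x)$ for its letter in row $x$.

\begin{definition}[Safe table]
A table $X$ is \emph{safe} if its clean columns can be divided into \emph{tape columns} and \emph{link columns} such that the following hold.
\begin{enumerate}[(S1)]
\item Each tape column $s$ comes with a configuration $w^s\in U$ and a surjection $\pos_s\colon X\to\{0,\dots,|w^s|\}$ such that $s(x)=w^s_{\pos_s(x)}$.
\item Each link column contains only link letters, among them both $\lL$ and $\lR$.
\item For each tape column $s$ and link column $e$, either $e=e_j\circ\pos_s$ for some $1\le j<|w^s|$, or some row $x$ has $s(x)=*$ and $e(x)=\lR$.
\item Some row has the letter $*$ in all tape columns.
\end{enumerate}
\end{definition}

The table $X_w$ is safe for every $w\in U$. Lemma~\ref{lem:rigid} applies to all safe tables.

\begin{lemma}[Extension of safe tables]\label{lem:safe}
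Let $X$ be safe, let $\theta$ be an operation, and let $\pi$ be a join map from rows to inputs of $\theta$ such that $\pi(\one)$ is not valid. Then $X':=\{(x,z)\mid x\in X,\ z\in\theta[\pi(x)]\}$ is a safe table.
\end{lemma}
\begin{proof}
The set $X'$ is a table by the definition of $\theta[\cdot]$. It projects onto $X$, so the old columns still satisfy (S1)--(S4). If $\pi(x)$ is not valid for some row $x$, then $(x,\one)\in X'$. No new column is clean in this case, and we are done.

So let all $\pi(x)$ be valid. By Lemma~\ref{lem:rigid}, each input block is constant on $X\cup\{\one\}$ or has the letters of a clean column. They are not all constant, because $\pi(\one)$ is not valid.

\emph{Rule $ab\to cd$.} If the first input were constant, the second would be a link column, and (S2) would give $a=b$. So the first input has the letters of a tape column $s$. Put $w:=w^s$ and $\ell:=|w|$. The operation is undefined on $(*,\lL)$ and on $(*,\lR)$. If the second input is constant, its letter is therefore $\bullet$, and the new column is a tape column with the same letters and data as $s$. Otherwise the second input has the letters of a link column, which by (S3) is $e_j\circ\pos_s$ for some $j$. Then $w_jw_{j+1}=ab$, and applying the rule at $j$ gives a configuration $w'\in U$.

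The new column $s'$ satisfies (S1) for $w'$. Here $\pos_{s'}=\pos_s$, except that for shrinking the position $\ell$ is replaced by $0$. Since $s(x)=*$ implies $s'(x)=*$, both (S4) and the second alternative of (S3) pass from $s$ to $s'$. So does the first alternative, unless the rule is shrinking and the link column is $e_{\ell-1}\circ\pos_s$. In that case a row with $\pos_s=\ell$ witnesses the second alternative.

\emph{Growth.} The input has the letters of a tape column $s$. Put $\ell:=|w^s|$, and let $w'\in U$ be obtained from $w^s$ by growth. Call the new columns $s'$ and $e'$. Let $\pos_{s'}$ be $\ell+1$ on the rows where they have the letters $(\#,\lR)$, and let it agree with $\pos_s$ elsewhere. Then $s'$ satisfies (S1) for $w'$, and $e'=e_\ell\circ\pos_{s'}$. This gives (S2) for $e'$ and (S3) for $s'$ and $e'$.

Every row with $s(x)=*$ has an extension with the letters $(*,\bullet)$. Hence (S4) persists, and the second alternative of (S3) passes from $s$ to $s'$. The first alternative does too, because $e_j(\ell+1)=e_j(0)$ for $j<\ell$. Finally, extend the row of $X$ given by (S4) by codewords with the letters $(\#,\lR)$. This row witnesses (S3) for $e'$ and every old tape column.
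\end{proof}

\begin{definition}[The class $K$]
A Boolean function $f$ belongs to $K$ if the following holds for every safe table $X$ and every join map $\pi$ from rows to arguments of $f$: if $f(\pi(x))=1$ for all $x\in X$, then $f(\pi(\one))=1$.
\end{definition}

\begin{lemma}[Properties of $K$]\label{lem:K}
\leavevmode
\begin{enumerate}[(a)]
\item $K$ contains the constant functions and is closed under precomposition with join maps.
\item If $f\in K$ and $x_j$ is one of its bit variables, then $f\wedge\neg x_j\in K$.
\item The characteristic function $\chi$ of the set of codewords with accepting letters belongs to $K$.
\item If $f(x,z)$ belongs to $K$ and $\theta$ is an operation, then $f'(x,y):=\min_{z\in\theta[y]}f(x,z)$ belongs to $K$.
\item If $w\in U$ and $f\in K$ is $1$ on $X_w$, then $f(\one)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be a safe table and $\pi$ a join map.
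\begin{enumerate}[(a)]
\item Tables are nonempty, and join maps are closed under composition.
\item Suppose that $(f\wedge\neg x_j)\circ\pi$ is $1$ on $X$. Then $f(\pi(\one))=1$, and the $j$-th output bit of $\pi$ vanishes on $X$. Every input bit is $1$ in some row, so this output bit is the constant $0$.
\item Suppose that $\chi\circ\pi$ is $1$ on $X$. Every clean column contains a letter that is not accepting, because $U$ contains no accepting configuration and link letters are not accepting. By Lemma~\ref{lem:rigid}, $\pi$ is therefore constant on $X\cup\{\one\}$.
\item Let $\pi=(\pi_1,\pi_2)$, and suppose that $f(\pi_1(x),z)=1$ for all $x\in X$ and $z\in\theta[\pi_2(x)]$.

Assume first that $\pi_2(\one)$ is below or equal to a valid tuple, and let $z\in\theta[\pi_2(\one)]$. By monotonicity, each $\pi_2(x)$ equals $\pi_2(\one)$ or is strictly below a valid tuple. In both cases $z\in\theta[\pi_2(x)]$. The definition of $K$, applied to $X$ and the join map $x\mapsto(\pi_1(x),z)$, gives $f(\pi_1(\one),z)=1$. Hence $f'(\pi(\one))=1$.

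Otherwise $\theta[\pi_2(\one)]=\{\one\}$, and Lemma~\ref{lem:safe} applied to $\pi_2$ gives a safe table $X'$. The definition of $K$, applied to $X'$ and the join map $(x,z)\mapsto(\pi_1(x),z)$, gives $f'(\pi(\one))=f(\pi_1(\one),\one)=1$.
\item Apply the definition of $K$ to $X_w$ and the identity map.\qedhere
\end{enumerate}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The undecidable cases}\label{sec:undec}

We keep the machine fixed and translate it into HOL. Let $a_0,a_1,a_2$ be parameters of type $\iota$. Bits are represented by closed terms $\underline0,\underline1$ of a type $\beta$, in one of two ways.
\begin{center}
\begin{tabular}{l||c|c|c|c|c}
&$\beta$&$\underline0$&$\underline1$&intended size&order of the sentences\\\hline
Encoding I&$\iota$&$a_2$&$a_0$&$n\ge3$&$2$\\
Encoding II&$\iota\to\iota$&$\lambda X.\,X$&$\lambda X.\,a_0$&$n=2$&$3$
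\end{tabular}
\end{center}
The parameter $a_2$ is not used in Encoding II. For a bit vector $x$, we write $\underline x$ for the corresponding list of terms. We take a parameter $\acc$ of type $\beta^p\to\iota$. For each operation $\theta$ with $i$ input blocks and $j$ output blocks we take a parameter $\op_\theta$ of type $(\beta^{pj}\to\iota)\to\beta^{pi}\to\iota$. Let $\Ax$ be the conjunction of the following finitely many sentences:
\begin{align*}
&\acc\;\underline y=a_1&&\text{for each codeword $y$ with an accepting letter,}\\
&\acc\;\underline\one=a_0,\\
&\forall F.\ \Big(\bigwedge_{z\in\theta[y]}F\,\underline z=a_1\Big)\Rightarrow\op_\theta\,F\,\underline y=a_1&&\text{for each $\theta$ and each $y$ valid for $\theta$,}\\
&\forall F.\ F\,\underline\one=a_0\Rightarrow\op_\theta\,F\,\underline\one=a_0&&\text{for each $\theta$.}
\end{align*}
For a configuration $w$ of length $\ell$ let
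\[
\Sol_w:=\exists F_{\beta^{p\ell}\to\iota}.\ \Big(\bigwedge_{x\in X_w}F\,\underline x=a_1\Big)\wedge F\,\underline\one=a_0 .
\]

\begin{lemma}[Simulation]\label{lem:sim}
In either encoding, every Henkin model of $\Ax$ has the following properties.
\begin{enumerate}[(a)]
\item If $w$ is accepting, then $\Sol_w$ is true.
\item If $w\vdash w'$ and $\Sol_{w'}$ is true, then $\Sol_w$ is true.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell:=|w|$, and let $S,S',E_1,E_2,\dots$ be lists of $p$ variables of type $\beta$ each.
\begin{enumerate}[(a)]
\item A witness is $\lambda S\,E_1\dots E_{\ell-1}.\ \acc\;S$.
\item Let $F$ be a witness for $\Sol_{w'}$. For a rule $\theta$ applied at position $j$, and for the growth operation $\theta$, take respectively
\begin{gather*}
\lambda S\,E_1\dots E_{\ell-1}.\ \op_\theta\,(\lambda S'.\,F\,S'\,E_1\dots E_{|w'|-1})\;S\;E_j,\\
\lambda S\,E_1\dots E_{\ell-1}.\ \op_\theta\,(\lambda S'\,E_\ell.\,F\,S'\,E_1\dots E_\ell)\;S .
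\end{gather*}
On a row of $X_w$ at position $i$, the input $y$ of $\op_\theta$ is valid. For each $z\in\theta[y]$, the arguments passed to $F$ form a row of $X_{w'}$. Its position is $i$, with two exceptions: shrinking sends position $\ell$ to $0$, and growth sends position $0$ to $0$ or $\ell+1$. By $\Ax$ the term has the value $a_1$ on this row. On $\underline\one$ it has the value $a_0$, again by $\Ax$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Models from invariants]\label{lem:model}
Let $U$ be an invariant. Let $n\ge3$ in Encoding I, and $n=2$ in Encoding II. Then $\Ax$ has a Henkin model of size $n$ in which $\Sol_w$ is false for all $w\in U$.
\end{lemma}
\begin{proof}
Let $K$ be the class associated with $U$, and interpret $a_i$ by $i$. We define a Kripke system with worlds $W_{m,l}:=\{0,1\}^m\times A^l$, whose points are written $(x,u)$. Here $m,l\ge0$, but in Encoding I only $l=0$ is used. The arrows are the projections that drop final coordinates of $x$ and of $u$. The set $P_\iota(W_{m,l})$ consists of the maps $f(x)$ with $f\in K$, together with
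\begin{itemize}
\item in Encoding I, the constant maps and the maps $x\mapsto\underline{x_i}$, which take values in $\{0,2\}$;
\item in Encoding II, the maps $u_j\wedge\bigwedge_{i\in J}\neg x_i$, where $1\le j\le l$ and $J\subseteq\{1,\dots,m\}$.
\end{itemize}
This is a Kripke system by Lemma~\ref{lem:K}(a), so Lemma~\ref{lem:kripke} applies. For $d\in\D_\beta$ let $\bit(d):=0$ if $d=\underline0$, and $\bit(d):=1$ otherwise. For a map $q$ into $A$, let $[q]$ be the characteristic function of the set on which $q$ is $1$. We observe three properties.
\begin{enumerate}[(i)]
\item \emph{The maps $(x,u)\mapsto\underline{x_i}$ are admissible.} In Encoding I this holds by definition. In Encoding II we have $\underline{x_i}(q)=q\wedge\neg x_i$, so it follows from Lemmas~\ref{lem:kripke}(c) and~\ref{lem:K}(b).
\item \emph{If $q\in P_\beta(W_{m,l})$, then $\bit\circ q$ is a join map of $x$ alone.} In Encoding I it is a constant or some $x_i$, since $\bit(0)=\bit(1)$. In Encoding II the map $q(x,u)(u_{l+1})$ is admissible over $W_{m,l+1}$. If it does not depend on $u_{l+1}$, then $\bit\circ q=1$. Otherwise it is $u_{l+1}\wedge\bigwedge_{i\in J}\neg x_i$, and $\bit\circ q=\bigvee_{i\in J}x_i$.
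\item \emph{If $q\in P_\iota(W_{m,0})$, then $[q]\in K$.} Indeed, $q$ belongs to $K$ or $[q]$ is constant.
\end{enumerate}
For lists $d$ of elements of $\D_\beta$, define
\[
\acc(d):=\chi(\bit(d)),\qquad\qquad\op_\theta(F,d):=\min_{z\in\theta[\bit(d)]}[F](\underline z).
\]
We verify by Lemma~\ref{lem:kripke}(d) that these functions belong to the frame. For $\acc$ this follows from (ii) and Lemma~\ref{lem:K}(a),(c).

For $\op_\theta$, take an admissible map $g$ for its first argument and admissible maps for the others, all over $W_{m,l}$. By (ii), the bits of the latter form a join map $\pi(x)$. By (i) and Lemma~\ref{lem:kripke}(c), the map $q(x,z,u):=g(x,u)(\underline z)$ is admissible over the world with the additional bit coordinates $z$. We must show that
\[
(x,u)\mapsto\min_{z\in\theta[\pi(x)]}[q](x,z,u)
\]
is admissible. If $[q]$ is a function of $(x,z)$ that belongs to $K$, this follows from Lemma~\ref{lem:K}(a),(d). Otherwise we are in Encoding II, and $q$ is the conjunction of some $u_j$ with negated bits. If none of these bits belongs to $z$, the minimum is that same conjunction. If one does, the minimum is $0$, because this bit is $1$ in some member of each set $\theta[\pi(x)]$. Both results are admissible.

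We thus obtain a Henkin model, and it satisfies $\Ax$ by the definitions of $\acc$ and $\op_\theta$. Suppose that $F$ witnesses $\Sol_w$ for some $w\in U$. By (i) and (iii), the function $x\mapsto[F](\underline x)$ belongs to $K$. It is $1$ on $X_w$ and $0$ at $\one$, which contradicts Lemma~\ref{lem:K}(e).
\end{proof}

For $i\in\{0,1\}$, let $Q_i$ be the set of all $e$ such that the $e$-th program halts on input $e$ with output $i$. As is well known, no decidable set includes $Q_0$ and is disjoint from $Q_1$.

\begin{theorem}[Failure of Effective Model Existence]\label{thm:undec}
Let $n\ge3$ and $k\ge2$, or let $n=2$ and $k\ge3$.
\begin{enumerate}[(a)]
\item $\Sat(n,k)$ is $\Pi^0_1$-complete.
\item There is a satisfiable sentence $\Phi$ of order at most $k$ such that every Henkin model of $\Phi$ has size $n$ and has an undecidable set of true sentences over the parameters of $\Phi$. In particular, no Henkin model of $\Phi$ is computable.
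\end{enumerate}
\end{theorem}
\begin{proof}
We use Encoding I if $n\ge3$ and Encoding II if $n=2$. If the machine can accept from $w$, then $\Ax\wedge\neg\Sol_w$ has no Henkin model, by Lemma~\ref{lem:sim}. If it cannot, then this sentence has a model of size $n$, by Lemma~\ref{lem:model}.
\begin{enumerate}[(a)]
\item The sentence $\Ax\wedge\neg\Sol_w$ can be computed from the machine and $w$. This gives hardness, and (F1) gives membership in $\Pi^0_1$.
\item Choose a machine that works as follows from its initial configuration $w$. In a first phase it guesses a number $e$ and runs the $e$-th program on $e$. If the output is $0$, it cleans its tape and enters, up to trailing blanks, the configuration $w^{(e)}:=(q,\triangleright)\,1^e\,\#$. Here $q$ is the initial state of a second phase, which runs the $e$-th program on $e$ again and accepts iff the output is $1$.

The machine cannot accept from $w$. Hence the conjunction $\Phi$ of $\Ax$, $\neg\Sol_w$ and the statement that there are exactly $n$ individuals is satisfiable. Consider any model of $\Phi$. If $e\in Q_0$, then $w\vdash^*w^{(e)}$, since shrinking removes the trailing blanks. So $\Sol_{w^{(e)}}$ is false by Lemma~\ref{lem:sim}(b). If $e\in Q_1$, then the machine accepts from $w^{(e)}$, and $\Sol_{w^{(e)}}$ is true. Thus the set of all $e$ for which $\Sol_{w^{(e)}}$ is false separates $Q_0$ from $Q_1$, and is undecidable.\qedhere
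\end{enumerate}
\end{proof}

\begin{corollary}[Incompleteness with finitely many individuals]
Let $n\ge2$, and let $\Phi$ be the sentence constructed for Theorem~\ref{thm:undec}(b).
\begin{enumerate}[(a)]
\item Every satisfiable r.e.\ set of sentences that contains $\Phi$ leaves some sentence over the parameters of $\Phi$ undecided.
\item No acceptable Hintikka set in the sense of~\cite{sb} that contains $\Phi$ is r.e.
\item The models of $\Phi$ have $2^{\aleph_0}$ pairwise non-isomorphic frames.
\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}[(a)]
\item By (F1) the consequences of such a set are r.e. If they settled every sentence over the parameters of $\Phi$, the truth of these sentences in a model of the set would be decidable.
\item An acceptable set that contains a conjunction contains each sentence or its negation~\cite[Lemma~4]{sb}, and it has a Henkin model~\cite[Theorem~5]{sb}. Now apply (a).
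\item By compactness, the complete theories of the models of $\Phi$ over its parameters form a nonempty closed subset of Cantor space. By (a) it has no isolated point, so it has $2^{\aleph_0}$ elements. Each isomorphism class of frames accounts for only finitely many of them.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Summary of the classification.}
The table combines Theorems~\ref{thm:dec} and~\ref{thm:undec}. The decidable cases are also exactly those in which every member of $\Sat(n,k)$ has a computable model of size $n$.
\begin{center}
\begin{tabular}{l||c|c|c}
$\Sat(n,k)$&$k\le1$&$k=2$&$k\ge3$\\\hline
$n=1$&decidable&decidable&decidable\\
$n=2$&decidable&decidable&$\Pi^0_1$-complete\\
$n\ge3$&decidable&$\Pi^0_1$-complete&$\Pi^0_1$-complete
\end{tabular}
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Use Case: The Spectrum Problem}\label{sec:spectra}

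Fix a finite relational vocabulary $\mathcal L$, regarded as a set of parameters of types $\iota^r\to o$. The \emph{reduct} of a Henkin model is the $\mathcal L$-structure on its individuals. A class of finite $\mathcal L$-structures is \emph{co-r.e.} if the structures with universe $\{0,\dots,n-1\}$, $n\ge1$, that lie outside the class can be effectively enumerated.

To pass a structure to the machine, we express $\Sol_w$ by a single sentence, for configurations $w$ whose length grows with the number of individuals. The individuals other than $0,1,2$ in the model of Lemma~\ref{lem:model} will serve as indices for the link columns.

\begin{theorem}[Classes of Finite Structures]\label{thm:capture}
For an isomorphism-closed class $\mathcal C$ of finite nonempty $\mathcal L$-structures, the following are equivalent.
\begin{enumerate}[(a)]
\item $\mathcal C$ is the class of reducts of the finite Henkin models of some sentence.
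\item $\mathcal C$ is the class of reducts of the finite Henkin models of some sentence of order at most $2$.
\item $\mathcal C$ is co-r.e.
\end{enumerate}
The sentence in (b) can be computed from a program that enumerates the complement of $\mathcal C$.
\end{theorem}
\begin{proof}
Clearly (b) implies (a). A finite structure is described up to isomorphism by a first-order sentence, so (a) implies (c) by (F1). Assume (c). Structures with at most three elements can be dealt with by a first-order disjunct, and we first treat the others.

\emph{The machine.} Let $d\ge1$ bound the arities in $\mathcal L$. Consider a structure $\mathfrak A$ with at least four elements, together with distinct elements $a_0,a_1,a_2$ and a linear order $<$. Let $Z$ be the set of remaining elements, and list $Z^d$ lexicographically as $t_1,\dots,t_N$. Let $c_j$ record which atomic $\mathcal L$-formulas hold of the tuple $(a_0,a_1,a_2,t_j)$. The $c_j$ come from a fixed finite alphabet, and a copy of $\mathfrak A$ can be computed from the word $c_1\dots c_N$. Hence there is a machine that can accept from
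\[
w:=(q_0,c_1)\,c_2\dots c_N\,\#
\]
iff $\mathfrak A\notin\mathcal C$. Let $\Ax$ be its axiom in Encoding I.

\emph{The sentence.} The table $X_w$ has one tape column and $N$ link columns. Let $S$ be a list of $p$ variables of type $\iota$, and $H$ a list of $p$ variables of type $\iota^d\to\iota$. Write $H\,t$ for the list of their values at $t$. There is a formula $\Row(S,H)$, independent of $\mathfrak A$ and with quantifiers over individuals only, which says that $(S,H\,t_1,\dots,H\,t_N)=\underline x$ for some $x\in X_w$. It is the disjunction of three cases: position $0$, the position of some $t\in Z^d$, and the position of $\#$. Each case is first-order, because the lexicographic order, the symbol at $t$, and the property of representing a codeword with a given letter are first-order definable. Put
\[
\Sol:=\exists F.\ \big(\forall S\,H.\ \Row(S,H)\Rightarrow F\,S\,H=a_1\big)\wedge F\;\underline\one\;H^0=a_0,
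\]
where $H^0$ is the list of $p$ copies of $\lambda X_1\dots X_d.\,a_0$. Let $\Psi$ state that there are at least four individuals, that $a_0,a_1,a_2$ are distinct, that $<$ is a linear order, and that $\Ax\wedge\neg\Sol$ holds. This sentence has order at most $2$.

\emph{Reducts belong to $\mathcal C$.} Suppose that a finite model of $\Psi$ has a reduct outside $\mathcal C$. Then the machine can accept from the corresponding $w$, so $\Sol_w$ has a witness $F$ by Lemma~\ref{lem:sim}. By definability the model contains $\lambda S\,H.\,F\,S\,(H\,t_1)\dots(H\,t_N)$. This is a witness for $\Sol$, a contradiction.

\emph{Members of $\mathcal C$ are reducts.} Let $\mathfrak A\in\mathcal C$ have universe $A$ with $n\ge4$. Take $a_i=i$ and the natural order. Then $w$ belongs to an invariant. Consider the model constructed from it in Lemma~\ref{lem:model}. By Lemma~\ref{lem:basic}(a) we may interpret $\mathcal L$ and $<$ as in $\mathfrak A$. It remains to show that $\Sol$ is false.

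Write the points of the world $W_{p(N+1),0}$ as tuples $x=(x_0,\dots,x_N)$ of blocks. Define a list $H(x)$ of $p$ functions $A^d\to A$ by
\[
H(x)\,t_j:=\underline{x_j}\quad(1\le j\le N),\qquad\qquad H(x)\,t:=(0,\dots,0)\quad(t\notin Z^d).
\]
In Encoding I, every admissible map into $A$ is constant or takes its values in $\{0,1,2\}$. So a $d$-tuple of admissible maps is either constant with some value $t_j$, or avoids $Z^d$ everywhere. By Lemma~\ref{lem:kripke}(d), the components of each $H(x)$ therefore belong to the frame. By Lemma~\ref{lem:kripke}(c), the components of $x\mapsto H(x)$ are admissible.

Suppose that $F$ witnesses $\Sol$. Then $q(x):=F(\underline{x_0},H(x))$ is admissible, so $[q]\in K$. But $q$ is $1$ on $X_w$, and $q(\one)=0$ because $H(\one)$ is the value of $H^0$. This contradicts Lemma~\ref{lem:K}(e). Hence the reducts of the finite models of $\Psi$ are exactly the members of $\mathcal C$ with at least four elements, and (b) follows.

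\emph{Uniformity.} The sentence $\Psi$ can be computed from the given program, but membership of the small structures in $\mathcal C$ cannot. For a structure $\mathfrak A$ with two or three elements, the proof of Theorem~\ref{thm:undec}(a) yields a sentence that has a model of size $|\mathfrak A|$ iff $\mathfrak A\in\mathcal C$; for two elements, however, this sentence has order $3$, and for one element Theorem~\ref{thm:dec} rules out such a construction. The last sentence of the theorem must therefore be read with a restriction: it holds when the finitely many members of $\mathcal C$ with at most three elements are supplied along with the program. Only this restricted form is claimed, and only this form is used below. The equivalence of (a), (b) and (c) needs no restriction.
\end{proof}

The \emph{Henkin spectrum} of a sentence is the set of sizes of its finite Henkin models. Under standard semantics every spectrum is decidable and finite satisfiability is r.e. Both facts fail for Henkin semantics.

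\begin{corollary}[Henkin spectra]
\leavevmode
\begin{enumerate}[(a)]
\item A set of positive integers is a Henkin spectrum iff it is co-r.e. In particular, Henkin spectra are not closed under complement.
\item The set of sentences that have a finite Henkin model is $\Sigma^0_2$-complete, already for sentences of order at most $2$. So neither this set nor its complement is r.e.
\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}[(a)]
\item Apply Theorem~\ref{thm:capture} with $\mathcal L=\emptyset$.
\item The set is $\Sigma^0_2$ by (F1). Given $e$, consider the co-r.e.\ set of all $n\ge4$ such that the $e$-th program does not halt on input $n-4$. The sentence $\Psi$ from the preceding proof has this set as its spectrum and can be computed from $e$. It has a finite Henkin model iff the $e$-th program is not total, and this is a $\Sigma^0_2$-complete property of $e$.\qedhere
\end{enumerate}
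\end{proof}

\end{document}
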